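\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Pairwise Optimal Transports from Assignment Duality:\\
A Short Convergence Proof for All-to-All Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Ikeda, Koyama, Zhang,
Hayashi and Fukumizu that the couplings used in all-to-all flow matching
converge, up to subsequences, to optimal transports between almost all pairs of
conditional distributions. The proof rests on one inequality, obtained by
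evaluating the dual potentials of the finite assignment problem at equal
conditions. It needs no stability theorem for optimal plans, no penalized
problem at the population level, and no measurable selection. In two
supplements, we show that any diverging penalty $\beta=o(N^{1/d_c})$ is
admissible for $N$ samples with $d_c$-dimensional conditions, and that the
passage to a subsequence cannot be omitted in general.
\end{abstract}

\section{Introduction}

Flow-based generative models learn to move one distribution to another from
paired samples, and optimal transport (OT) between minibatches is a common way
to form the pairs \cite{tong}. In \emph{condition transfer}, the distributions
are the conditionals $P_c$ of a data distribution, and a transport is wanted
from each $P_{c_1}$ to each $P_{c_2}$. Ikeda et al.\ \cite{ikeda} proposed a
method for this task, A2A-FM, that forms all the pairs by solving a single
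penalized assignment problem. Their main theorem says that the resulting
coupling is asymptotically optimal for almost every $(c_1,c_2)$.

The difficulty is that a continuous condition is observed only once, and no
continuity of $c\mapsto P_c$ is assumed. The proof in \cite{ikeda} delegates
this difficulty to two results on conditional OT
\cite[Props.~1 and 12]{chemseddine}. One gives the convergence of penalized
empirical plans. The other identifies the conditional Wasserstein distance with
an average of ordinary Wasserstein distances.

This paper replaces both results by a direct bound on the assignment cost. We
make three contributions.
\begin{itemize}[leftmargin=12pt,itemsep=2pt]
\item We prove all three parts of the theorem under its original hypotheses.
The entire argument, including proofs of the two textbook lemmas it uses, is
Appendix~\ref{app:main}.
\item We show that a variant of the argument gives an explicit range of
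penalties, which contains the heuristic choice made in \cite{ikeda}
(Appendix~\ref{app:rate}).
\item We show by an example that the qualification ``up to subsequences'' is
necessary (Appendix~\ref{app:example}).
\end{itemize}
The proof of the theorem does not use the last two items.

\section{Preliminaries}\label{sec:prelim}

Let $\X\subset\RR^{d_x}$ and $\C\subset\RR^{d_c}$ be compact, and let $P$ be a
probability on $\X\times\C$. We write $P_C$ for its marginal on $\C$ and $P_c$
for the regular conditional distribution of $x$ given $c$.

\subsection{Optimal Transport (OT)}

For probabilities $\mu,\mu'$ on a compact subset of a Euclidean space, let
$\Gamma(\mu,\mu')$ be the set of their couplings, and let
\[
W_2^2(\mu,\mu')=\inf_{\gamma\in\Gamma(\mu,\mu')}\int\|x-x'\|^2\,d\gamma .
\]
The probabilities on such a set form a weakly compact space, and convergence in
$W_2$ is the same as weak convergence \cite[Ch.~6]{villani}.

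\subsection{Conditional Optimal Transport (COT)}

Let $\Z$ be a compact Euclidean set, and let $Q^1,Q^2$ be probabilities on
$\X\times\Z$ with a common marginal $\nu$ on $\Z$. We write points of
$(\X\times\Z)^2$ as $(x,z,x',z')$. Following \cite{chemseddine}, let
$\Gamma^4_\nu(Q^1,Q^2)$ be the set of couplings of $Q^1$ and $Q^2$ under which
$z=z'$ almost surely, and define
\[
J(\Pi)=\int\|x-x'\|^2\,d\Pi,\qquad
W_{2,\nu}^2(Q^1,Q^2)=\inf_{\Pi\in\Gamma^4_\nu(Q^1,Q^2)}J(\Pi).
\]
A plan $\Pi\in\Gamma^4_\nu(Q^1,Q^2)$ may be viewed as a law of $(x,x',z)$,
called a 3-plan. We denote by $\Pi_z$ its conditional law of $(x,x')$ given
$z$. We use only these definitions from COT.

\section{Purpose and Method}

We recall the coupling of A2A-FM, explain the idea of the proof, and then state
the guarantee.

\subsection{The coupling objective}\label{sec:objective}

Let $(x_1^{(i)},c_1^{(i)})$ and $(x_2^{(i)},c_2^{(i)})$, $i\ge1$, be mutually
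independent samples from $P$. Given $N$ and $\beta>0$, A2A-FM selects a
permutation $\pi\in\mathfrak S_N$ that minimizes
\begin{equation}\label{eq:objective}
\frac1N\sum_{i=1}^N\Bigl[\|x_1^{(i)}-x_2^{(\pi(i))}\|^2
+\beta\|c_1^{(i)}-c_1^{(\pi(i))}\|^2
+\beta\|c_2^{(i)}-c_2^{(\pi(i))}\|^2\Bigr].
\end{equation}
As in \cite{ikeda}, set $\Z=\C\times\C$ and attach both conditions to each
observation:
\[
z_i=(c_1^{(i)},c_2^{(i)}),\qquad a_i=(x_1^{(i)},z_i),\qquad b_i=(x_2^{(i)},z_i).
\]
Then \eqref{eq:objective} equals $\frac1N\sum_i d_\beta(a_i,b_{\pi(i)})$, where
\[
d_\beta\bigl((x,z),(x',z')\bigr)=\|x-x'\|^2+\beta\|z-z'\|^2 .
\]
Let $F_N^\beta$ be the minimum value, and let
$\Pi_N^\beta=\frac1N\sum_i\delta_{(a_i,b_{\pi(i)})}$ be the plan of any
minimizer. We will compare $F_N^\beta$ with the average pairwise cost
\[
V=\iint W_2^2(P_{c_1},P_{c_2})\,dP_C(c_1)\,dP_C(c_2).
\]

\subsection{Intuition behind the proof}

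Any family of couplings of the pairs $(P_{c_1},P_{c_2})$ costs at least $V$ on
average. The work therefore lies in showing that $F_N^\beta$ is not much larger
than $V$. The natural approach is to construct a cheap plan: choose an optimal
coupling for each pair of conditions, do so measurably, and carry the result
over to the samples.

Duality lets us skip this construction. The number $F_N^\beta$ is the sample
mean of $\varphi(a_i)+\psi(b_i)$ for two Lipschitz functions with
$\varphi(a)+\psi(b)\le d_\beta(a,b)$ everywhere. At $z=z'$ the penalty
vanishes, so
\[
\varphi(x,z)+\psi(x',z)\le\|x-x'\|^2 .
\]
Thus \emph{the potentials of the one finite problem are feasible for all the
pairwise problems at once}. Their population mean is at most $V$, and by the
uniform law of large numbers their sample mean cannot be much larger.

\subsection{Theoretical guarantee}

The precise form of the following statement is Theorem~\ref{thm:main}.

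\begin{proposition}[Informal; Ikeda et al.\ \cite{ikeda}]
Given $\beta_k\to\infty$, one can choose sample sizes $N_k$ so that, almost
surely, the plans $\Pi_{N_k}^{\beta_k}$ converge up to subsequences. Every
limit couples $P_{c_1}$ and $P_{c_2}$ optimally for almost every $(c_1,c_2)$.
\end{proposition}

\section{Related Works}

The theorem and the passage to the points $a_i,b_i$ are due to \cite{ikeda}.
Limits of weighted quadratic costs were studied by Carlier, Galichon and
Santambrogio \cite{carlier}, and for COT in \cite{hosseini,chemseddine}. Our
final compactness step is the usual one from these works. The established route
to empirical convergence takes two limits in turn: $N\to\infty$ at fixed
$\beta$, by the stability of optimal plans \cite[Thm.~5.20]{villani}, and then
$\beta\to\infty$, followed by a diagonal argument. See
\cite[Prop.~12]{chemseddine} and, for a recent version,
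\cite[Prop.~6.1]{zeng}. The identity $W_{2,\nu}^2=V$ is a separate step, usually
based on a measurable selection of optimal plans \cite[Cor.~5.22]{villani}.
One can shorten this route with the triangle inequality for the weighted
Wasserstein distance, but that uses the gluing lemma and still leaves the
identity to be proved. In our proof, convergence and the identity follow from
the same inequality. The cited works also treat unbounded spaces, whereas we
keep the compactness hypothesis of \cite{ikeda}.

Our tools are classical. Lemma~\ref{lem:dual} is Egerv\'ary's duality theorem
for assignments (see \cite{kuhn}), proved by Rockafellar's chain construction
\cite{rockafellar} and a $c$-transform. Bounding empirical transport costs by a
supremum over potentials is standard in statistical OT
\cite{manole,hundrieser}. Duality for COT is developed in
\cite{hosseini,chemseddine}, and Ji, Lei and Spector \cite{ji} use weak duality
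to get valid bounds on conditional transport values from estimated potentials.
Our contribution is to apply this reasoning to the potentials of the penalized
assignment itself. The binning in Appendix~\ref{app:rate} is in the spirit of
adapted empirical measures \cite{backhoff,lin}.

\section{Discussion}

\textbf{The role of subsequences:}
Ikeda et al.\ introduce their theorem as convergence ``up to subsequences'',
although its part (i) does not display an extraction in $k$. We make the
extraction explicit and show that every subsequential limit is optimal. The
whole sequence converges when the pairwise optimal couplings are almost
everywhere unique. Without a further hypothesis, the reading with no extraction
in $k$ is false, even if the sample sizes and the minimizers may be chosen after
seeing the data (Proposition~\ref{prop:example}).

\medskip\noindent
\textbf{The size of the penalty:}
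Under density and non-degeneracy assumptions, \cite{ikeda} gives
$\beta=O(N^{1/d_c})$ as a necessary condition, and it recommends
$\beta=N^{1/(2d_c)}$ on empirical grounds. Proposition~\ref{prop:rate} shows
that $\beta\to\infty$ with $\beta=o(N^{1/d_c})$ is sufficient for every $P$.
The recommended choice is therefore consistent.

\section{Conclusion}

We derived the convergence of the A2A-FM coupling from finite assignment
duality and the law of large numbers. The optimal couplings between conditional
distributions never have to be selected in advance, because they appear as the
conditionals of a limit of the empirical plans.

\appendix
\section{Theories}

\subsection{Notations}

We keep the definitions of Sections~\ref{sec:prelim} and \ref{sec:objective}
and add the following.
\begin{itemize}[leftmargin=12pt,itemsep=2pt]
\item $\cS=\X\times\Z$, and $D>0$ is an upper bound on its diameter.
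\item $\nu=P_C\otimes P_C$ is the law of $z_i$. We write $z=(c_1,c_2)$.
\item $Q^1$ and $Q^2$ are the laws of $a_i$ and $b_i$. By independence,
\begin{equation}\label{eq:Q}
Q^1(dx,dz)=P_{c_1}(dx)\,\nu(dz),\qquad Q^2(dx,dz)=P_{c_2}(dx)\,\nu(dz).
\end{equation}
\item $w(z)=W_2^2(P_{c_1},P_{c_2})$, so that $V=\int w\,d\nu$. The function $w$
is bounded, and it is Borel because $c\mapsto P_c$ is Borel and $W_2$ is
continuous.
\item With $f$ ranging over the $1$-Lipschitz functions on $\cS$,
\[
\eps_N=\sup_f\Bigl|\frac1N\sum_{i=1}^N f(a_i)-\int f\,dQ^1\Bigr|
      +\sup_f\Bigl|\frac1N\sum_{i=1}^N f(b_i)-\int f\,dQ^2\Bigr|.
\]
\end{itemize}

\subsection{Convergence to pairwise optimal couplings}\label{app:main}

\subsubsection{Two textbook facts}

\begin{lemma}[Uniform law of large numbers]\label{lem:lln}
$\eps_N\to0$ almost surely and in mean.
\end{lemma}
\begin{proof}
We may restrict to functions $f$ vanishing at a fixed point. By the
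Arzel\`a--Ascoli theorem, these have a finite $\eta$-net in the uniform norm for
every $\eta>0$. The strong law for the members of the net gives
$\limsup\eps_N\le4\eta$ almost surely. Convergence in mean follows because
$\eps_N\le2D$.
\end{proof}

\begin{lemma}[Assignment duality]\label{lem:dual}
Let $S$ be a compact metric space, let $d:S\times S\to\RR$ be $L$-Lipschitz in
each argument, and let $a_1,\dots,a_N,b_1,\dots,b_N\in S$. There are
$L$-Lipschitz functions $\varphi,\psi$ on $S$ such that
$\varphi(a)+\psi(b)\le d(a,b)$ for all $a,b\in S$ and
\[
\sum_i\bigl(\varphi(a_i)+\psi(b_i)\bigr)
=\min_{\pi\in\mathfrak S_N}\sum_i d(a_i,b_{\pi(i)}).
\]
\end{lemma}
\begin{proof}
Relabel the $b_j$ so that the identity is a minimizer. Give the edge $j\to i$
the length $d(a_i,b_j)-d(a_j,b_j)$. A cycle of negative length would improve on
the identity, so there is none, and the least length $u_i$ of a walk ending at
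$i$ is finite. Put
\[
\varphi(a)=\min_j\{u_j+d(a,b_j)-d(a_j,b_j)\},\qquad
\psi(b)=\min_{a\in S}\{d(a,b)-\varphi(a)\}.
\]
Both are minima of $L$-Lipschitz functions, and $\varphi(a)+\psi(b)\le d(a,b)$.
The definition of $u_i$ gives $\varphi(a_i)\ge u_i$. Taking $j=i$ in the
definition of $\varphi$ gives $\psi(b_i)\ge d(a_i,b_i)-u_i$. Hence
$\varphi(a_i)+\psi(b_i)=d(a_i,b_i)$ for every $i$.
\end{proof}

\subsubsection{The cost bound and the theorem}

\begin{proposition}\label{prop:key}
For every sample, every $N$ and every $\beta>0$,
\[
F_N^\beta\le V+2D(1+\beta)\,\eps_N .
\]
\end{proposition}
\begin{proof}
The cost $d_\beta$ is $L$-Lipschitz in each argument on $\cS$, with
$L=2D(1+\beta)$. Take $\varphi,\psi$ from Lemma~\ref{lem:dual}. For each fixed
$z$ we have $\varphi(x,z)+\psi(x',z)\le\|x-x'\|^2$. Integrating against a
coupling of $P_{c_1}$ and $P_{c_2}$, and taking the infimum over couplings,
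gives
\begin{equation}\label{eq:weak}
\int\varphi(x,z)\,dP_{c_1}(x)+\int\psi(x',z)\,dP_{c_2}(x')\le w(z).
\end{equation}
Integrating \eqref{eq:weak} against $\nu$ and using \eqref{eq:Q}, we obtain
\[
F_N^\beta=\frac1N\sum_i\bigl(\varphi(a_i)+\psi(b_i)\bigr)
\le\int\varphi\,dQ^1+\int\psi\,dQ^2+L\eps_N\le V+L\eps_N.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\X$ and $\C$ be compact, let $P$ be any probability on $\X\times\C$, and
let $0<\beta_k\to\infty$. There are deterministic integers $N_1<N_2<\cdots$
such that, almost surely and for every choice of minimizers, the plans
$\Pi^{(k)}=\Pi_{N_k}^{\beta_k}$ have the following properties.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Every subsequence of $(\Pi^{(k)})$ has a further subsequence that
converges in $W_2$. Every such limit $\Pi$ belongs to $\Gamma^4_\nu(Q^1,Q^2)$
and is optimal for $W_{2,\nu}(Q^1,Q^2)$.
\item Every such $\Pi$ satisfies
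\[
\int_{\C\times\C}\int_{\X\times\X}\|x-x'\|^2\,d\Pi_{c_1,c_2}\,d\nu(c_1,c_2)
=\int_{\C\times\C}W_2^2(P_{c_1},P_{c_2})\,d\nu(c_1,c_2).
\]
\item For $\nu$-almost every $(c_1,c_2)$, the measure $\Pi_{c_1,c_2}$ is an
optimal coupling of $P_{c_1}$ and $P_{c_2}$.
\end{enumerate}
If this optimal coupling is unique for $\nu$-almost every pair, the whole
sequence $(\Pi^{(k)})$ converges.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lln}, we can choose $N_k$ with
$\sum_k(1+\beta_k)\EE\eps_{N_k}<\infty$. Then $(1+\beta_k)\eps_{N_k}\to0$ almost
surely, and Proposition~\ref{prop:key} gives
\begin{equation}\label{eq:upper}
J(\Pi^{(k)})+\beta_k\int\|z-z'\|^2\,d\Pi^{(k)}=F_{N_k}^{\beta_k}\le V+o(1).
\end{equation}
Since $\cS^2$ is compact, every subsequence has a convergent subsequence. Let
$\Pi$ be its limit. The marginals of $\Pi$ are $Q^1$ and $Q^2$, because
$\eps_{N_k}\to0$. Both integrands in \eqref{eq:upper} are continuous and
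nonnegative, and $\beta_k\to\infty$, so $J(\Pi)\le V$ and
$\int\|z-z'\|^2d\Pi=0$. In particular, $\Pi\in\Gamma^4_\nu(Q^1,Q^2)$.

Now let $\Lambda$ be any plan in $\Gamma^4_\nu(Q^1,Q^2)$. By \eqref{eq:Q} and the
uniqueness of conditional distributions, $\Lambda_z$ couples $P_{c_1}$ and
$P_{c_2}$ for almost every $z$. Therefore
\begin{equation}\label{eq:lower}
\int\|x-x'\|^2\,d\Lambda_z\ge w(z)\qquad\text{for $\nu$-almost every }z,
\end{equation}
and integration gives $J(\Lambda)\ge V\ge J(\Pi)$. This proves (i). Taking
$\Lambda=\Pi$ gives $J(\Pi)=V$, which is (ii). For $\Lambda=\Pi$ the two sides
of \eqref{eq:lower} thus have the same finite integral, so they agree almost
everywhere, which is (iii). Under uniqueness, (iii) determines $\Pi$, so all
subsequential limits coincide.
\end{proof}

The law of the training pairs
$\bigl((x_1^{(i)},c_1^{(i)}),(x_2^{(\pi(i))},c_2^{(\pi(i))})\bigr)$ is a
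coordinate projection of $\Pi^{(k)}$. It therefore converges along the same
subsequences to the 3-plan of $\Pi$.

\subsection{A sufficient condition on $\beta$}\label{app:rate}

Applying Lemma~\ref{lem:dual} separately in small cells of $\Z$ makes the sample
sizes explicit.

\begin{proposition}\label{prop:rate}
Theorem~\ref{thm:main} holds for every deterministic sequence $N_1<N_2<\cdots$
with $\beta_k=o(N_k^{1/d_c})$.
\end{proposition}
\begin{proof}
The choice of $N_k$ was used only to obtain \eqref{eq:upper}, so it suffices to
prove that bound. Fix $\eta>0$. A cubic grid cuts $\Z\subset\RR^{2d_c}$ into
$M_k=O(\beta_k^{d_c})=o(N_k)$ cells of squared diameter at most $\eta/\beta_k$.
Let $\mathcal H$ be the set of functions $h(x,x')=\varphi(x)+\psi(x')$ on $\X^2$
such that $\varphi,\psi$ are $2D$-Lipschitz and
$-4D^2\le h(x,x')\le\|x-x'\|^2$. By the Arzel\`a--Ascoli theorem, $\mathcal H$
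contains a finite $\eta$-net, say of size $m$.

Within each cell, match the indices optimally for the cost $\|x-x'\|^2$. The
penalty is at most $\eta$ per pair. By Lemma~\ref{lem:dual} with $S=\X$, the
remaining cost in an occupied cell is the sum of $h(x_1^{(i)},x_2^{(i)})$ over
its indices, for some $h\in\mathcal H$. Here $h\ge-4D^2$ follows from the
Lipschitz bounds, since $h$ is nonnegative somewhere. Replacing each $h$ by a
nearest member of the net gives
\[
F_{N_k}^{\beta_k}\le2\eta+\max_H\frac1{N_k}\sum_{i=1}^{N_k}
H_{z_i}(x_1^{(i)},x_2^{(i)}),
\]
where $H$ ranges over the $m^{M_k}$ maps $z\mapsto H_z$ into the net that are
constant on cells. For fixed $H$, the summands are i.i.d.\ with values in
$[-4D^2,D^2]$, and their mean is at most $V$ by the argument for
\eqref{eq:weak}. Hoeffding's inequality yields
\[
\Pr\bigl(F_{N_k}^{\beta_k}>V+3\eta\bigr)
\le m^{M_k}\exp\Bigl(-\frac{2N_k\eta^2}{25D^4}\Bigr).
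\]
This is summable, because $M_k=o(N_k)$ and $N_k\ge k$. Apply the
Borel--Cantelli lemma and let $\eta\to0$ along a sequence.
\end{proof}

\subsection{Necessity of subsequences}\label{app:example}

In the example below, the pairwise optimal couplings are not unique, and the
penalized problem prefers different ones at different scales.

\begin{proposition}\label{prop:example}
There are compact sets $\X\subset\RR^3$ and $\C\subset\RR$, a probability $P$,
and an increasing sequence $\beta_k\to\infty$ with the following property.
Almost surely, no choice of $N_1<N_2<\cdots$ and of minimizers makes the whole
sequence $(\Pi_{N_k}^{\beta_k})$ converge.
\end{proposition}
\begin{proof}
Let $e_0,e_1,e_2$ be the standard basis of $\RR^3$, with indices modulo $3$. Let
$s,\omega_1,\omega_2,\dots$ be independent and uniform on $\{0,1,2\}$, and put
$\lambda_l=10^{-l^2}$ and $\sigma_l=(-1)^l$. Under $P$, let $(x,c)=(e_s,1)$ with
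probability $1/2$, and otherwise let
\begin{equation}\label{eq:example}
x=-e_s+\sum_{l\ge1}10^{-l}(e_{\omega_l}-e_{\omega_l+\sigma_l}),\qquad
c=\sum_{l\ge1}\lambda_l\omega_l .
\end{equation}
Let $\X$ and $\C$ be the sets of possible values, and let $K_s$ be the set of
values of $x$ in \eqref{eq:example} for a given $s$. The series for $x$ has
coordinates in $[-1/9,1/9]$, so $\X$ is the disjoint union of the six compact
sets $K_s$ and $\{e_s\}$. Hence
\[
G=\{(x,z,x',z'):x\in K_s\text{ and }x'=e_{s+1}\text{ for some }s\}
\]
has a continuous indicator on $\cS^2$. We will make its mass oscillate.

Fix a large $n$. Cut $\C$ into the cell $\{1\}$ and the cells on which
$\omega_1,\dots,\omega_{n-1}$ are fixed. These have diameter at most
$3\lambda_n$ and mutual distance at least $\lambda_{n-1}/2$. Call a product of
two cells a block. Take $\beta=B_n:=1/(\lambda_{n-1}\lambda_n)$, and write
$R_n=\lambda_{n-1}/\lambda_n=10^{2n-1}$. The penalty is at most $18/R_n$ within
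a block and at least $R_n/4$ across blocks. Each block contains as many $a_i$ as
$b_i$, so all crossing pairs of a permutation can be rematched within blocks.
Once $R_n/4>D^2+18/R_n$, this lowers the cost. Thus every minimizer preserves
the blocks.

Only the blocks $A\times\{1\}$ with $A\ne\{1\}$ can then contribute to $G$, and
their total probability is $1/4$. In such a block, points $x$ of the form
\eqref{eq:example} are matched to points $e_t$. Let $\bar x$ be $x$ with the
terms $l<n$ removed; the removed vector is constant on the block. The largest
coordinate of $\bar x$ has index
\[
\tau=\omega_n\ \text{ if }\omega_n\ne s,\qquad
\tau=s-\sigma_n\ \text{ if }\omega_n=s.
\]
It exceeds the other two by at least $10^{-n}/2$, since the terms $l>n$ change
each coordinate by at most $10^{-n}/9$. The cost $\|x-e_t\|^2$ equals
$2(\bar x_\tau-\bar x_t)$ plus a function of $x$ and a function of $t$, and the
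last two terms have the same total for all matchings of the block. The first
term vanishes if $t=\tau$ and lies in $[10^{-n},3]$ otherwise.

Both $\tau$ and $t$ are uniform in the block. By the strong law, as
$N\to\infty$, some matching has $t=\tau$ for all but $o(N)$ pairs. Comparing
with this matching shows that, in every minimizer, the proportion of the block's
pairs with $t\ne\tau$ is at most
$10^n\cdot18/R_n+o(1)=180\cdot10^{-n}+o(1)$. Moreover, $\Pr(\tau=s+1)$ is $2/3$
for odd $n$ and $1/3$ for even $n$, so the mass of $G$ is near $1/6$ or $1/12$,
respectively. For each large $n$, it follows that almost surely, for all large
$N$ and all minimizers,
\begin{equation}\label{eq:osc}
\Pi_N^{B_n}(G)>\tfrac17\ \text{ if $n$ is odd},\qquad
\Pi_N^{B_n}(G)<\tfrac19\ \text{ if $n$ is even}.
\end{equation}

Choose strictly increasing integers $k_n$ such that, with probability at least
$1-2^{-n}$, \eqref{eq:osc} holds for all $N\ge k_n$ and all minimizers. Let
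$(\beta_k)$ be a positive increasing sequence with $\beta_{k_n}=B_n$. Any
sequence $N_1<N_2<\cdots$ has $N_{k_n}\ge k_n$. By the Borel--Cantelli lemma,
almost surely $\Pi_{N_k}^{\beta_k}(G)$ fails to converge for every such sequence
and every choice of minimizers.
\end{proof}

\end{document}
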